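\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SB}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}_1}
\newcommand{\WH}{\mathbf{W}_{\mathrm H}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\MI}{\operatorname{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\title{Horizon-Free Stability of the Iterative Proportional Fitting Procedure and of Schr\"odinger Bridges between Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

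\begin{document}
\maketitle

\begin{abstract}
We study entropy-regularised Optimal Transport between the laws of two time series of length $T$, such as uniformly mixing Markov chains or hidden Markov models, for a cost which is a sum of local terms. We prove that, per time step, the Schr\"odinger bridge and all the iterates of Sinkhorn's algorithm are stable in the 1-Wasserstein metric, uniformly in $T$ and in the number of iterations. This holds for every value of the regularisation, without convexity or weak interactions. As corollaries, the number of iterations needed for a given accuracy does not depend on $T$, and the infinite-horizon bridge is unique. Thus one-dimensional Schr\"odinger bridges have no phase transition. On the square lattice the stability statement is false.
\end{abstract}

\section{Introduction}

Given two probability measures $\mu,\nu$ and a cost $c$, the static Schr\"odinger bridge is the coupling $\PP^\star$ of $\mu$ and $\nu$ which minimises
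\[
\int c\,\dd\gamma+\KL(\gamma|\mu\otimes\nu).
\]
This is entropy-regularised Optimal Transport, with the regularisation parameter $\varepsilon$ absorbed in the cost. The bridge is computed by the Iterative Proportional Fitting Procedure (IPFP), or Sinkhorn's algorithm, usually from approximate marginals. Deligiannidis, De Bortoli and Doucet \cite{DDD} justified this practice. For a Lipschitz cost on a product of compact metric spaces, of diameters $\mathfrak d$ and $\mathfrak d'$, they showed that the iterates satisfy, for all $n$,
\begin{equation}\label{eq:DDD}
\W(\PP^n,\hat\PP^n)\le \mathrm e^{17\|c\|_\infty}\{1+15\operatorname{Lip}(c)(\mathfrak d+\mathfrak d')\}\{\W(\mu,\hat\mu)+\W(\nu,\hat\nu)\}.
\end{equation}
They also observed that learning the bridge suffers from the curse of dimensionality.

Suppose now that $\mu$ and $\nu$ are laws of paths of length $T$, and that $c$ is a sum over time. The natural error is the Wasserstein distance per time step, which for finite alphabets is Ornstein's $\bar d$-distance. The law of a mixing Markov chain can be learnt in this metric from a number of samples independent of $T$. However $\|c\|_\infty$ is of order $T$, so \eqref{eq:DDD} requires an exponentially small error in the marginals. We ask whether stability is uniform in the horizon, as well as in the number of iterations.

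Later results do not answer this question. The bounds of Eckstein and Nutz \cite{EN} and of Divol, Niles-Weed and Pooladian \cite{DNP} remove the exponential factor for the bridge and for the entropic map, but their constants grow with the diameter, hence with $T$. Dimension-free estimates are available under log-concavity or related curvature conditions, see \cite{CCGT,DJ} and the references there. Localised Schr\"odinger bridges have been proposed as a way around high dimension \cite{GR}, in the spirit of local particle filters \cite{RvH}. The infinite-horizon problem, called the entropic optimal joining problem, was studied by O'Connor, McGoff and Nobel \cite{OMN}, who estimate its value and its set of minimisers.

The obstacle is a possible phase transition. For one-dimensional Gibbs measures this is ruled out by the boundedness of the interaction between two half-lines \cite{Ruelle,BLP}. The Hamiltonian of a bridge, however, contains the Schr\"odinger potentials. These are implicitly defined functions of the whole path, and no bound on their range is known, even for Markov marginals.

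We prove that there is nevertheless no phase transition. To our knowledge, this is the first stability result for these problems that is uniform in the dimension and needs neither convexity nor a small parameter. The moduli of continuity we obtain are weaker than H\"older, and we do not claim that they are sharp.

The proof borrows the shadow construction of \cite{EN} and Marton's coupling method \cite{Marton}. One step is a finitary relative of Berbee's zero--one law \cite{Berbee}, and another follows Landau's domain-wall argument. The new points are a two-sided entropy bound across an interface, a renormalisation which upgrades it to a transport--entropy inequality, and a way of gluing two phases that needs no information on the potentials.

\section{Notation}

Let $\X,\Y$ be compact metric spaces of diameter at most $1$, and let $\Z=\X\times\Y$. Products carry the sum of the metrics of their factors, and $\W$ is the corresponding 1-Wasserstein distance. Intervals are intervals of integers. For a law $\gamma$ on $\Z^T$, we write $\gamma_\X,\gamma_\Y$ for its marginals on $\X^T,\Y^T$, and $\gamma_I$ for its marginal on the sites in $I$. The set of couplings of $\mu,\nu$ is $\Pi(\mu,\nu)$. We write $\TV\in[0,1]$ for the total variation distance and $\MI$ for mutual information.

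We use two standard inequalities. If $0\le G\le1$ and $s>0$, the variational formula for $\KL$ gives
\begin{equation}\label{eq:ent}
\int G\,\dd\rho\le s^{-1}\Big\{\KL(\rho|\pi)+\mathrm e^s\int G\,\dd\pi\Big\}.
\end{equation}
If $\rho,\gamma$ are probability measures with $p\rho\le\gamma$, writing $\gamma$ as a mixture of $\rho$ and another law gives
\begin{equation}\label{eq:sub}
p\KL(\rho|\pi)\le\KL(\gamma|\pi)+\log2 .
\end{equation}

\section{Main results}

Fix $\Gamma,L\ge1$. We say that a law $\mu$ on $\X^T$, or on $\Y^T$, is \emph{mixing} if for all $1\le t<T$
\begin{gather}
\mathrm e^{-\Gamma}\mu_{[1,t]}\otimes\mu_{(t,T]}\le\mu\le \mathrm e^{\Gamma}\mu_{[1,t]}\otimes\mu_{(t,T]},\label{eq:M1}\\
\W\big(\mu_{(t,T]}(\,\cdot\,|x_{[1,t]}),\mu_{(t,T]}\big)\le\Gamma\quad\text{for $\mu$-a.e. }x.\label{eq:M2}
\end{gather}
The basic example is a Markov chain, not necessarily homogeneous, whose kernels satisfy the usual mixing condition of filtering theory
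\begin{equation}\label{eq:doeblin}
\theta\lambda_t\le Q_t(x,\cdot)\le\theta^{-1}\lambda_t ,
\end{equation}
for some probability measures $\lambda_t$ and some $\theta\in(0,1)$. The density in \eqref{eq:M1} then lies in $[\theta^2,\theta^{-2}]$, and two copies of the chain can be made to coalesce with probability $\theta$ at each step. So one can take $\Gamma=1/\theta$. The same holds for the observations of a hidden Markov model driven by such a chain.

We consider costs of the form
\[
c(z)=\sum_{t=1}^Ta_t(z_t)+\sum_{t=1}^{T-1}b_t(z_t,z_{t+1}),\qquad z_t=(x_t,y_t),
\]
where each $a_t$ and $b_t$ is $L$-Lipschitz and bounded by $L$. We call $(\mu,\nu,c)$ an \emph{admissible system} if $c$ has this form and $\mu,\nu$ are mixing. Its horizon $T$ is arbitrary. Since $\Gamma$ and $L$ may be large, neither the strength of the interactions nor the regularisation is restricted.

The IPFP sequence starts from $\PP^0\propto \mathrm e^{-c}\mu\otimes\nu$ and is defined by
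\[
\PP^{2n+1}(\dd x,\dd y)=\mu(\dd x)\PP^{2n}(\dd y|x),\qquad \PP^{2n+2}(\dd x,\dd y)=\nu(\dd y)\PP^{2n+1}(\dd x|y).
\]
Hats denote the objects built from other marginals $\hat\mu,\hat\nu$ and the same cost. We set
\[
\delta=T^{-1}\{\W(\mu,\hat\mu)+\W(\nu,\hat\nu)\},\qquad \omega_A(\delta)=\{\log(2+1/\delta)\}^{-A}.
\]
Constants $C$ depend only on $\Gamma,L$ (on $\theta,L$ when \eqref{eq:doeblin} is assumed) and on their subscripts. They never depend on $T$, and may change from line to line.

Our first result is the horizon-free counterpart of \eqref{eq:DDD}.

\begin{theorem}\label{thm:ipfp}
There is a function $\omega$, depending only on $\Gamma,L$, with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds. If $(\mu,\nu,c)$ and $(\hat\mu,\hat\nu,c)$ are admissible, then for all $n\ge0$
\[
T^{-1}\W(\PP^n,\hat\PP^n)\le\omega(\delta).
\]
\end{theorem}

It rests on an estimate for the bridge, in which the modulus is explicit and nothing is assumed about the perturbed marginals.

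\begin{theorem}\label{thm:bridge}
Let $(\mu,\nu,c)$ be admissible, and let $\hat\mu,\hat\nu$ be arbitrary laws on $\X^T,\Y^T$.
\begin{enumerate}
\item[(a)] For every $A>0$,
\[
T^{-1}\W(\PP^\star,\hat\PP^\star)\le C_A\,\omega_A(\delta).
\]
\item[(b)] If $\mu,\nu$ are Markov chains satisfying \eqref{eq:doeblin}, there is $\alpha=\alpha(\theta,L)>0$ such that for every $r\ge1$
\[
\frac1T\sum_{t=0}^{T-r}\W\big(\PP^\star_{(t,t+r]},\hat\PP^\star_{(t,t+r]}\big)\le C_r\exp\big[-\alpha\sqrt{\log(2+1/\delta)}\big].
\]
\end{enumerate}
\end{theorem}

For an interval $I$, let $c_I$ be the sum of the terms of $c$ which involve only sites in $I$, and let $\SB^I$ be the bridge of $(\mu_I,\nu_I,c_I)$. For a partition $\cP$ of $[1,T]$ into intervals, put $\SB^\cP=\bigotimes_{I\in\cP}\SB^I$.

\begin{corollary}\label{cor:algo}
For an admissible system, any $A>0$, any $n\ge1$ and any partition $\cP$ into $m+1$ intervals,
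\[
T^{-1}\W(\PP^n,\PP^\star)\le C_A\,\omega_A(1/n),\qquad T^{-1}\W(\SB^\cP,\PP^\star)\le C_A\,\omega_A(m/T).
\]
\end{corollary}

Any prescribed accuracy per time step is therefore reached by a bounded number of iterations on blocks of bounded length. For finite alphabets this takes time linear in $T$.

Next let $\mu,\nu$ be stationary laws on $\X^{\mathbb Z},\Y^{\mathbb Z}$ whose restrictions to finite intervals are mixing, and let $a_t,b_t$ be independent of $t$. A \emph{joining} is a stationary coupling of $\mu$ and $\nu$.

\begin{corollary}\label{cor:infinite}
Exactly one joining $\gamma^\star$ minimises
\[
\liminf_{T\to\infty}\frac1T\Big\{\int c_{[1,T]}\,\dd\gamma+\KL(\gamma_{[1,T]}|\mu_{[1,T]}\otimes\nu_{[1,T]})\Big\}.
\]
It satisfies $T^{-1}\W(\gamma^\star_{[1,T]},\SB^{[1,T]})\le C_A\,\omega_A(1/T)$. If $\X,\Y$ are finite, $\gamma^\star$ is a stationary coding of an i.i.d.\ process.
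\end{corollary}

It matters that time is one-dimensional.

\begin{proposition}\label{prop:2d}
If $[1,T]$ is replaced by a square in $\mathbb Z^2$, with on-site and nearest-neighbour costs, then Theorems \ref{thm:ipfp} and \ref{thm:bridge} fail for every modulus, even for i.i.d.\ marginals.
\end{proposition}

\begin{remark}
Let $\X,\Y$ be finite, and let $\mu,\nu$ be Markov chains whose initial and transition probabilities are at least $\theta$. Let $\hat\mu,\hat\nu$ be the chains given by the empirical frequencies in $N$ independent paths. A step-by-step maximal coupling gives $\E\delta\le CN^{-1/2}$. By Theorem \ref{thm:bridge}, the number of paths needed to learn the bridge to a given accuracy per time step does not depend on $T$.
\end{remark}

\begin{remark}
We do not know whether the moduli can be taken H\"older. The function $\omega$ in Theorem \ref{thm:ipfp} could be extracted from the proof, but it is much weaker than $\omega_A$.
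\end{remark}

\section{Proof}

In Section \ref{sec:cut} we show that cutting a bridge in two costs a bounded amount of entropy, in both directions. In Section \ref{sec:coupling} we deduce that measures of small entropy can be coupled to agree on most blocks. In Section \ref{sec:transport} we apply this repeatedly to the blocks that remain, and obtain a transport--entropy inequality. Section \ref{sec:stab} derives Theorem \ref{thm:bridge}(a), Corollary \ref{cor:algo} and Theorem \ref{thm:ipfp}. Theorem \ref{thm:bridge}(b) needs a different argument, given in Section \ref{sec:local}. The remaining statements are proved in Section \ref{sec:last}.

\subsection{Cutting a bridge}\label{sec:cut}

We recall some standard facts \cite{Csiszar,DDD}. Put $\cF(\gamma)=\int c\,\dd\gamma+\KL(\gamma|\gamma_\X\otimes\gamma_\Y)$. The bridge has the form $\mathrm e^{f(x)+g(y)-c}\mu\otimes\nu$, where $f$ and $g$ have Lipschitz constants at most $\operatorname{Lip}(c)\le3L$. Conversely, a probability measure of this form with $f,g$ bounded is the bridge between its own marginals. Finally,
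\begin{equation}\label{eq:pyth}
\KL(\gamma|\PP^\star)=\cF(\gamma)-\cF(\PP^\star),\qquad\gamma\in\Pi(\mu,\nu).
\end{equation}

Admissibility is preserved by restriction to an interval; for \eqref{eq:M2}, use the convexity of $\W$. It is also preserved by \emph{concatenation}, in which we take products of the marginals and add the costs. The bridge and the iterates of a concatenation are the products of those of its pieces. Since $\W$ and $\KL$ are additive over products, concatenating copies of one system changes no quantity per time step. We may thus assume that $T$ is a multiple of any given integer.

\begin{lemma}\label{lem:marg}
Let $\mu$ be mixing, let $\cP$ be a partition into $m+1$ intervals, and let $\mu^\cP=\bigotimes_{I\in\cP}\mu_I$. Then $|\log(\dd\mu/\dd\mu^\cP)|\le\Gamma m$ and $\W(\mu,\mu^\cP)\le\Gamma m$. Moreover $\W(\rho,\mu)\le C\sqrt{T\KL(\rho|\mu)}$ for every $\rho$.
\end{lemma}

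\begin{proof}
The first two claims follow from \eqref{eq:M1} and \eqref{eq:M2} by induction on $m$. Let $F$ be 1-Lipschitz. By \eqref{eq:M2}, $\E_\mu[F|x_{[1,t]}]$ is within $\Gamma$ of $\int F(x_{[1,t]},\cdot)\,\dd\mu_{(t,T]}$. Given $x_{[1,t)}$, it therefore lies in an interval of length $1+2\Gamma$. The Azuma--Hoeffding bound gives $\log\E_\mu \mathrm e^{s(F-\E_\mu F)}\le s^2T(1+2\Gamma)^2/8$. We conclude by the variational formula for $\KL$ and Kantorovich duality.
\end{proof}

We say that the law $\pi$ of a finite sequence $(\xi_1,\dots,\xi_N)$ has \emph{interface cost at most $K$} if for all $1\le t<N$
\[
\KL(\pi|\pi_{[1,t]}\otimes\pi_{(t,N]})\le K\quad\text{and}\quad\KL(\pi_{[1,t]}\otimes\pi_{(t,N]}|\pi)\le K.
\]

\begin{proposition}\label{prop:cut}
Consider an admissible system and a partition $\cP$ into $m+1$ intervals. Put $\Delta(\gamma)=\W(\gamma_\X,\mu)+\W(\gamma_\Y,\nu)$.
\begin{enumerate}
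\item[(a)] For every law $\gamma$ on $\Z^T$, the entropies $\KL(\gamma|\SB^\cP)$ and $\KL(\gamma|\PP^\star)$ are both infinite or differ by at most $C\{m+\Delta(\gamma)\}$.
\item[(b)] If the intervals have length $\ell$, then $\KL(\gamma|\SB^\cP)\le C\{T/\ell+\ell\KL(\gamma|\PP^\star)\}$.
\item[(c)] We have $\KL(\PP^\star|\SB^\cP)+\KL(\SB^\cP|\PP^\star)\le Cm$, and $\PP^\star$ has interface cost at most $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the form of the bridges and Lemma \ref{lem:marg},
\[
h:=\log(\dd\PP^\star/\dd\SB^\cP)=\varphi(x)+\psi(y)+e(x,y),
\]
where $\varphi,\psi$ are $6L$-Lipschitz and $|e|\le(L+2\Gamma)m$. Hence, for all $\gamma\ll\PP^\star$,
\begin{equation}\label{eq:h}
\Big|\int h\,\dd\gamma-\int h\,\dd\PP^\star\Big|\le C\{m+\Delta(\gamma)\}.
\end{equation}
Taking $\gamma=\SB^\cP$, for which $\Delta\le2\Gamma m$, gives the first claim in (c). In particular $0\le\int h\,\dd\PP^\star\le Cm$. Since $\KL(\gamma|\SB^\cP)=\KL(\gamma|\PP^\star)+\int h\,\dd\gamma$, (a) follows from \eqref{eq:h}. For (b), Lemma \ref{lem:marg} gives
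\[
\Delta(\gamma)\le C\sqrt{T\KL(\gamma|\PP^\star)}\le C\{T/\ell+\ell\KL(\gamma|\PP^\star)\}.
\]
Finally let $\cP=\{[1,t],(t,T]\}$ and $\gamma=\PP^\star_{[1,t]}\otimes\PP^\star_{(t,T]}$. As $\SB^\cP$ is a product,
\[
\KL(\PP^\star|\gamma)+\KL(\gamma|\SB^\cP)=\KL(\PP^\star|\SB^\cP)\le C.
\]
Since $\Delta(\gamma)\le2\Gamma$, (a) gives $\KL(\gamma|\PP^\star)\le C$.
\end{proof}

\subsection{From interface costs to couplings}\label{sec:coupling}

In this section the variables $\xi_i$ take values in arbitrary compact metric spaces, and no constant depends on these spaces. This will allow each $\xi_i$ to be a long block of sites. We first show that near every position there is a scale at which the past is forgotten.

\begin{lemma}\label{lem:forget}
For $K\ge1$ and $\kappa\in(0,1)$ there is an integer $D$ with the following property. Suppose that the law of $(\xi_1,\dots,\xi_N)$ has interface cost at most $K$, and let $0\le t\le N-D$. Then there are integers $1\le a<b\le D$ with $a\le\kappa b$ such that the joint law of $\xi_{[1,t]}$ and $\xi_{(t+a,t+b]}$ is within $\kappa$, in total variation, of the product of their laws.
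\end{lemma}

\begin{proof}
Let $q=\lceil1/\kappa\rceil$ and $D=q^{2^k}$, with $k$ chosen below. Put $U=\xi_{[1,t]}$ and $V_{ij}=\xi_{(t+q^i,t+q^j]}$ for $0\le i<j\le2^k$. Then $0\le\MI(U;V_{ij})\le K$. Start from $(i,j)=(0,2^k)$ and bisect $k$ times, always keeping the half with the smaller mutual information. At one of these steps the decrease is at most $K/k$. So there are $i<l<j$ such that $V=V_{il}$ and $V'=V_{lj}$ satisfy
\[
\MI(U;V'|V)\le K/k,\qquad\MI(U;V|V')\le K/k.
\]
Let $p_V$ and $p'_{V'}$ be the conditional laws of $U$ given $V$ and given $V'$, and let $G(V,V')=\TV(p_V,p'_{V'})$. Comparing both with the law of $U$ given $(V,V')$, Pinsker's inequality yields $\E G(V,V')\le\sqrt{2K/k}$.

Let $\tilde V'$ be a copy of $V'$ independent of $V$. By the second interface bound at $t+q^l$, the law of $(V,\tilde V')$ has entropy at most $K$ relative to that of $(V,V')$. By \eqref{eq:ent} with $s=2K/\kappa$,
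\[
\E G(V,\tilde V')\le\kappa/2+s^{-1}\mathrm e^s\sqrt{2K/k}\le\kappa,
\]
once $k=k(K,\kappa)$ is large. The mean of $p'_{\tilde V'}$ is the law of $U$. By convexity $\E\TV(p_V,\operatorname{Law}(U))\le\kappa$, which is the claim for $a=q^i$ and $b=q^l$.
\end{proof}

Let $\WH$ be the transport distance for the Hamming metric $\#\{i:\xi_i\neq\xi'_i\}$.

\begin{proposition}\label{prop:match}
For $K\ge1$ and $u\in(0,1)$ there is an integer $N=N(K,u)$ with the following property. Let $\pi$ be a product of $k$ laws, each on $N$ coordinates and of interface cost at most $K$. Then for every $\gamma$
\[
\WH(\gamma,\pi)\le uN\{k+\KL(\gamma|\pi)\}.
\]
\end{proposition}

\begin{proof}
It suffices to treat $k=1$. The general case follows by coupling one factor at a time, conditionally on the previous ones, and using the chain rule for $\KL$. Since $\WH\le N$, we may also assume that $\KL(\gamma|\pi)\le R:=1/u$.

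Fix $\kappa$ and take $D$ from Lemma \ref{lem:forget}. Set $t_0=0$. As long as $t_j\le N-D$, let $a_j,b_j$ be given by that lemma at $t_j$, and set $t_{j+1}=t_j+b_j$ and $J_j=(t_j+a_j,t_{j+1}]$. The intervals $J_j$ cover all but at most $\kappa N+D$ coordinates. Let $\rho$ be the law which equals $\bigotimes_j\pi_{J_j}$ on these intervals and is a fixed point mass elsewhere.

Couple $\gamma$ and $\rho$ from left to right, using on $J_j$ a maximal coupling of $\gamma_{J_j}(\cdot|\xi_{[1,t_j]})$ and $\pi_{J_j}$. It fails with probability at most
\begin{align*}
&\E_\gamma\TV\big(\gamma_{J_j}(\cdot|\xi_{[1,t_j]}),\pi_{J_j}(\cdot|\xi_{[1,t_j]})\big)+\E_\gamma\TV\big(\pi_{J_j}(\cdot|\xi_{[1,t_j]}),\pi_{J_j}\big)\\
&\qquad\le\sqrt{H_j}+s^{-1}(R+\mathrm e^s\kappa).
\end{align*}
Here $H_j$ is the conditional relative entropy of $\gamma$ with respect to $\pi$ on $(t_j,t_{j+1}]$, so that $\sum_jH_j\le R$. We used Pinsker's inequality for the first term, and Lemma \ref{lem:forget} with \eqref{eq:ent} for the second. As $\sum_j|J_j|^2\le DN$, the Cauchy--Schwarz inequality gives
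\[
\WH(\gamma,\rho)\le\kappa N+D+\sqrt{DNR}+Ns^{-1}(R+\mathrm e^s\kappa).
\]
Choose $s=8R/u$, then $\kappa$ small, then $N$ large, so that the right-hand side is at most $uN/2$. The same bound holds for $\WH(\pi,\rho)$, and the triangle inequality concludes the proof.
\end{proof}

\subsection{A transport--entropy inequality}\label{sec:transport}

The next theorem is the central estimate of the paper.

\begin{theorem}\label{thm:transport}
For every admissible system, every law $\gamma$ on $\Z^T$ and every $A>0$,
\[
T^{-1}\W(\gamma,\PP^\star)\le C_A\,\omega_A\big(T^{-1}\KL(\gamma|\PP^\star)\big).
\]
\end{theorem}

\begin{proof}
Write $H=\KL(\gamma|\PP^\star)+\KL(\gamma'|\PP^\star)$, and define
\[
\sigma(\lambda)=\sup T^{-1}\{\W(\gamma,\gamma')-\lambda H\},
\]
where the supremum is over all admissible systems, of all horizons, and all $\gamma,\gamma'$ with $H<\infty$. The function $\sigma$ is non-increasing, with values in $[0,2]$.

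Fix $u\in(0,1)$ and let $N=N(K,u)$, where $K$ is the bound on the interface cost in Proposition \ref{prop:cut}(c). Let $\lambda\ge1$ be an integer and $\ell=\lambda^2$. We may assume that $N\ell$ divides $T$. Let $\mathcal C$ be the partition into \emph{cells} of length $\ell$, and $\mathcal B$ the partition into blocks of $N$ cells.

\emph{Matching most cells.} Apply Proposition \ref{prop:match} to $\pi=\SB^{\mathcal B}$, with the cells as coordinates, once for $\gamma$ and once for $\gamma'$. Bound the entropies by Proposition \ref{prop:cut}(b), with length $N\ell$. We obtain a coupling $(z,z')$ of $\gamma,\gamma'$ for which the union $U$ of the cells where $z$ and $z'$ differ satisfies
\begin{equation}\label{eq:U}
\E|U|\le Cu\,(T+N^2\ell^2H).
\end{equation}

\emph{Recoupling the other cells.} Let $\Omega=(U,z_{U^c})=(U,z'_{U^c})$. Let $\gamma^\Omega,\gamma'^{\Omega}$ be the conditional laws of $z_U,z'_U$ given $\Omega$, and let $\pi^U$ be the product of $\SB^J$ over the cells $J\subset U$. Since $U$ takes at most $2^{T/\ell}$ values, the chain rule gives
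\[
\E\KL(\gamma^\Omega|\pi^U)\le\E\KL(\operatorname{Law}(z|U)|\SB^{\mathcal C})=\KL(\gamma|\SB^{\mathcal C})+\MI(z;U)\le C(T/\ell+\ell H),
\]
and likewise for $\gamma'$. Now $\pi^U$ is the bridge of an admissible system, namely the concatenation of the cells in $U$. So the definition of $\sigma$ applies to it, and
\[
\W(\gamma,\gamma')\le\E\W(\gamma^\Omega,\gamma'^\Omega)\le\sigma(\lambda)\E|U|+C\lambda(T/\ell+\ell H).
\]

\emph{The recursion.} With \eqref{eq:U} and $\ell=\lambda^2$, this reads
\[
\W(\gamma,\gamma')\le\{Cu\,\sigma(\lambda)+C/\lambda\}T+CN^2\lambda^4H,
\]
where $C$ does not depend on $u$. Choose $u$ with $Cu\le5^{-A}/2$, and an integer $\lambda_0\ge\max(2,CN^2)$. For integers $\lambda\ge\lambda_0$ we get
\[
\sigma(\lambda^5)\le\tfrac12\,5^{-A}\sigma(\lambda)+C/\lambda .
\]
The sequence $s_k=5^{Ak}\sigma(\lambda_0^{5^k})$ thus satisfies $s_{k+1}\le s_k/2+C5^{A(k+1)}\lambda_0^{-5^k}$, and is bounded. By monotonicity, $\sigma(\lambda)\le C_A(\log\lambda)^{-A}$ for all real $\lambda\ge2$.

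Finally take $\gamma'=\PP^\star$ and $\eta=T^{-1}\KL(\gamma|\PP^\star)$. If $0<\eta\le1/4$, choose $\lambda=\eta^{-1/2}$. In the other cases the claim is trivial.
\end{proof}

\subsection{From entropy to stability}\label{sec:stab}

\begin{proof}[Proof of Theorem \ref{thm:bridge}(a)]
We use the shadow of \cite{EN}. Disintegrate $\W$-optimal couplings into a kernel from $\hat\mu$ to $\mu$ and a kernel from $\hat\nu$ to $\nu$. Apply them independently to the two components of $\hat\PP^\star$. This gives $\gamma\in\Pi(\mu,\nu)$ with $\W(\gamma,\hat\PP^\star)\le\delta T$. Mutual information decreases under this operation, so $\cF(\gamma)\le\cF(\hat\PP^\star)+3L\delta T$. By optimality and symmetry,
\begin{equation}\label{eq:value}
|\cF(\PP^\star)-\cF(\hat\PP^\star)|\le3L\delta T.
\end{equation}
Using \eqref{eq:pyth}, we have therefore found
\begin{equation}\label{eq:shadow}
\gamma\in\Pi(\mu,\nu)\quad\text{with}\quad\W(\gamma,\hat\PP^\star)\le\delta T,\qquad\KL(\gamma|\PP^\star)\le6L\delta T.
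\end{equation}
We conclude by Theorem \ref{thm:transport}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:algo}]
The second bound follows from Proposition \ref{prop:cut}(c) and Theorem \ref{thm:transport}. For the first, we recall the convergence rate of the marginals \cite{Leger}. Let $d_n=\KL(\PP^{n+1}|\PP^n)$ and $e_n=\KL(\PP^n|\PP^{n+1})$. For $n\ge1$, one marginal of $\PP^n$ is exact, and $e_n$ is the entropy of the other relative to its target. Data processing gives $d_{n+2}\le e_{n+1}\le d_n$ for $n\ge1$. Csisz\'ar's Pythagorean identity gives
\[
\sum_nd_n\le\KL(\PP^\star|\PP^0)\le\KL(\mu\otimes\nu|\PP^0)\le4LT.
\]
Hence $e_{n+1}\le d_n\le8LT/n$, and $\Delta(\PP^n)\le CT/\sqrt n$ by Lemma \ref{lem:marg}. Since $\PP^n$ is the bridge between its own marginals, Theorem \ref{thm:bridge}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ipfp}]
Let $\kappa\in(0,1)$. It suffices to show that $T^{-1}\W(\PP^n,\hat\PP^n)\le2\kappa$ for all $n$ when $\delta$ is below a threshold depending only on $\kappa,\Gamma,L$. By Corollary \ref{cor:algo} and Theorem \ref{thm:bridge}(a), there is $n_0=n_0(\kappa,\Gamma,L)$ such that
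\[
T^{-1}\W(\PP^n,\hat\PP^n)\le\kappa+C\omega_1(\delta)\qquad\text{for }n>n_0 .
\]

Now let $n\le n_0$. For a partition $\cP$ into $m+1$ intervals, let $\PP^{n,\cP}$ be the product of the $n$-th iterates of the systems restricted to these intervals. Put $s_n=\|\log(\dd\PP^n/\dd\PP^{n,\cP})\|_\infty$. Lemma \ref{lem:marg} and the definition of IPFP give $s_0\le2(L+2\Gamma)m$ and $s_{n+1}\le2s_n+\Gamma m$. Thus $s_n\le Km$, with $K=K(n_0,\Gamma,L)$. The case $m=1$ shows that the $n$-th iterate of any admissible system has interface cost at most $3K$.

Let $u=\kappa/(4+4K)$, and take for $\cP$ the partition into intervals of length $N=N(3K,u)$, which we may assume divides $T$. Since $\W\le2\WH$, Proposition \ref{prop:match} gives
\[
\W(\PP^n,\PP^{n,\cP})\le2u(1+K)T=\kappa T/2,
\]
and the same holds for $\hat\PP^n$. On each interval we apply \eqref{eq:DDD}, whose constant now depends only on $N$ and $L$. This yields
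\[
\W(\PP^{n,\cP},\hat\PP^{n,\cP})\le C_N\sum_{I\in\cP}\{\W(\mu_I,\hat\mu_I)+\W(\nu_I,\hat\nu_I)\}\le C_N\delta T.
\]
Hence $T^{-1}\W(\PP^n,\hat\PP^n)\le\kappa+C_N\delta$ for $n\le n_0$.
\end{proof}

\subsection{A faster rate for local marginals}\label{sec:local}

We now assume \eqref{eq:doeblin}. We shall show that two laws of low entropy, whose marginals are nearly correct, cannot be distinguished on most short windows. The reason is that they can be glued together in too many ways. Gluing relies on the following structure. If the sites are split in two sets, then, up to boundary terms, the four resulting pieces of $x$ and $y$ interact along a 4-cycle, whatever the potentials are.

\begin{lemma}\label{lem:glue}
Let $\Lambda$ be a product law for four variables labelled $1,2,3,4$, and let subscripts denote marginals. Let $\pi=F_{12}F_{23}F_{34}F_{14}\,\Lambda$ be a probability measure, where $F_{ij}$ is a bounded positive function of the variables $i,j$. Suppose that $\rho^+$ and $\rho^-$ satisfy
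\[
\KL(\rho^\pm|\pi)\le R,\qquad\KL(\rho^\pm_{12}|\Lambda_{12})+\KL(\rho^\pm_{34}|\Lambda_{34})\le v\le1/8 .
\]
Then there is a law $\chi$ such that
\[
\KL(\chi|\pi)\le4(R+1),\qquad\TV(\chi_{14},\rho^+_{14})\le\sqrt{2v},\qquad\TV(\chi_{23},\rho^-_{23})\le\sqrt{2v}.
\]
\end{lemma}

\begin{proof}
Replace each $\rho^\pm$ by the minimiser of $\KL(\cdot|\pi)$ among the laws with the same marginals on the pairs $12,23,34,14$. It exists by \cite[Theorem 2.1]{Csiszar}, since this set is convex and closed in total variation.

Under $\pi$, the variables $1$ and $3$ are independent given $(2,4)$. Making them conditionally independent under $\rho^\pm$ preserves the four pair marginals and lowers the entropy by $\MI(1;3|2,4)$. Hence $\MI(1;3|2,4)=0$ under $\rho^\pm$, and similarly $\MI(2;4|1,3)=0$. Next,
\begin{multline*}
\MI(1;2)+\MI(3;4)+\MI(1;3|2,4)+\MI(2;4|1,3)\\
=\MI(1;3)+\MI(2;4)+\MI(1;2|3,4)+\MI(3;4|1,2).
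\end{multline*}
This is checked by expanding both sides in entropies of marginals relative to $\Lambda$, all of which are finite. (Identities of this type go back to Studen\'y \cite{Studeny}.) It follows that $\MI(2;4)\le\MI(1;2)+\MI(3;4)$, and so $\KL(\rho^\pm_{24}|\Lambda_{24})\le v$. By Pinsker's inequality, $\TV(\rho^+_{24},\rho^-_{24})\le\sqrt{2v}\le1/2$.

Let $\chi_{24}$ be the normalised minimum of $\rho^+_{24}$ and $\rho^-_{24}$. Given $(2,4)$, draw variable $1$ from its conditional law under $\rho^+$ and, independently, variable $3$ from its conditional law under $\rho^-$. The total variation bounds hold because $\TV(\chi_{24},\rho^\pm_{24})\le\sqrt{2v}$. Moreover $\chi_{124}\le2\rho^+_{124}$ and $\chi_{234}\le2\rho^-_{234}$. Conditional independence under both $\chi$ and $\pi$ gives $\KL(\chi|\pi)\le\KL(\chi_{124}|\pi_{124})+\KL(\chi_{234}|\pi_{234})$, and we conclude by \eqref{eq:sub}.
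\end{proof}

\begin{lemma}\label{lem:walls}
There are integers $q,w_0$ and numbers $v,\beta\in(0,1)$, depending only on $\theta,L$, with the following property. Let $B$ be an interval made of $nq$ cells of length $2w$, where $w\ge w_0$. Suppose that two laws $\rho^\pm$ on $\Z^B$ satisfy
\[
\KL(\rho^\pm|\SB^B)\le n,\qquad\KL(\rho^\pm_\X|\mu_B)+\KL(\rho^\pm_\Y|\nu_B)\le v.
\]
Then the average of $\TV(\rho^+_J,\rho^-_J)$ over the right halves $J$ of the cells is at most $1-\beta$.
\end{lemma}

\begin{proof}
\emph{Lifting.} By \eqref{eq:doeblin}, we can generate $x\sim\mu_B$ recursively from independent variables $(\xi_t)_{t\in B}$ in such a way that, with probability $\theta$, $\xi_t$ is a \emph{regeneration}, meaning that it determines $x_t$ regardless of $x_{t-1}$. Generate $y\sim\nu_B$ likewise from $(\zeta_t)_{t\in B}$, and let $\Lambda$ be the product law of $(\xi,\zeta)$. A law with density $p$ relative to $\mu_B\otimes\nu_B$ lifts to $p(x(\xi),y(\zeta))\,\Lambda$. Lifting preserves the entropies in the statement, and we keep the same notation for the lifts.

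\emph{Gluing.} Divide $B$ into $n$ groups of $q$ cells. For $\mathbf j\in\{1,\dots,q\}^n$, let $I$ consist of the first $j_i$ cells of group $i$, for all $i$. The sets $I$ and $I^c=B\setminus I$ split $B$ into at most $2n$ intervals. Restart both recursions from a fixed state in each of these intervals, and delete the cost terms between intervals. This turns $c_B$ into a sum $c'(\xi_I,\zeta_I)+c''(\xi_{I^c},\zeta_{I^c})$, with
\[
|c_B-c'-c''|\le M(\xi)+M(\zeta),\qquad M=3L\sum_{\text{intervals}}(1+G),
\]
where $G$ is the number of sites of the interval before its first regeneration. Under $\Lambda$ the variables $G$ are independent, with geometric tails. By the variational formula for $\KL$, the mean of $M(\xi)+M(\zeta)$ is at most $Cn$ under $\rho^\pm$ and under $\SB^B$. Define the probability measure
\[
\pi=Z^{-1}\exp[c_B-c'-c''-M(\xi)-M(\zeta)]\,\SB^B .
\]
The exponent lies between $-2M(\xi)-2M(\zeta)$ and $0$. Hence $\mathrm e^{-Cn}\le Z\le1$, $\pi\le \mathrm e^{Cn}\SB^B$ and $\KL(\rho^\pm|\pi)\le Cn$.

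The law $\pi$ has the form required by Lemma \ref{lem:glue} for the variables $(\xi_I,\xi_{I^c},\zeta_{I^c},\zeta_I)$. If $v\le1/8$, we obtain a law $\chi^{\mathbf j}$ which is within $\sqrt{2v}$ of $\rho^+$ on $I$ and of $\rho^-$ on $I^c$, and which satisfies
\begin{equation}\label{eq:wallcost}
\KL(\chi^{\mathbf j}|\SB^B)\le C^*n.
\end{equation}
The constant $C^*$ does not depend on $q,w,v$.

\emph{Counting.} Suppose that the conclusion fails. For each right half $J$, choose $E_J\subset\Z^J$ with $\rho^+_J(E_J^c)+\rho^-_J(E_J)=1-\TV(\rho^+_J,\rho^-_J)$. Guess that the cell of $J$ belongs to $I$ if both chains regenerate in its left half and $z_J\in E_J$. This guess depends only on the variables $(\xi_t,\zeta_t)$ of the cell. Under $\chi^{\mathbf j}$, by Pinsker's inequality, it is wrong with probability at most
\[
1-\TV(\rho^+_J,\rho^-_J)+2(1-\theta)^w+4\sqrt v .
\]
So $j_i$ can be recovered with an error probability whose average over $i$ is at most $q\{\beta+2(1-\theta)^w+4\sqrt v\}$. Given $q$, choose $\beta,v,w_0$ to make this at most $1/2$. For $\mathbf j$ uniform, Fano's inequality then gives
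\[
\MI(\mathbf j;\xi,\zeta)\ge n\big(\tfrac12\log q-\log2\big).
\]
By \eqref{eq:wallcost}, this mutual information is at most $C^*n$. We reach a contradiction by taking $q>4\mathrm e^{2C^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bridge}(b)]
Take $\gamma$ from \eqref{eq:shadow} and let $\eta=6L\delta$. We may assume that $\eta$ is positive and small. Extend the system, $\gamma$ and $\PP^\star$ periodically to $\mathbb Z$ by concatenating copies. Let $\langle\cdot\rangle_\ell$ be the average over the intervals $J=(t,t+\ell]$, $1\le t\le T$. Apply Proposition \ref{prop:cut}(a), with $\Delta=0$, to many copies and to each shift of the grid of mesh $\ell$. Since entropy relative to a product is superadditive,
\begin{equation}\label{eq:avg}
\big\langle\KL(\gamma_J|\SB^J)+\KL(\PP^\star_J|\SB^J)\big\rangle_\ell\le C\qquad\text{for }\ell\le1/\eta.
\end{equation}
The function $\tau(\ell)=\langle\TV(\gamma_J,\PP^\star_J)\rangle_\ell$ is non-decreasing. We claim that
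\begin{equation}\label{eq:rec}
\tau(w)\le(1-\beta/2)\,\tau(\ell)\qquad\text{if }\ell\le1/\eta\text{ and }w_0\le w\le C^{-1}\tau(\ell)^2\ell .
\end{equation}

Write $\tau=\tau(\ell)$. For $|J|=\ell$, let $\gamma_J-\PP^\star_J=\tau_J(\rho^+-\rho^-)$ be the Jordan decomposition. Here $\tau_J=\TV(\gamma_J,\PP^\star_J)$, and $\rho^\pm$ are probability measures with $\tau_J\rho^+\le\gamma_J$ and $\tau_J\rho^-\le\PP^\star_J$. Let $n$ satisfy $2n^2qw\le\ell$. Choose $J$ with probability proportional to $\tau_J$. Then choose $B$ uniformly among the first $n$ consecutive subintervals of $J$ of length $2nqw$. By \eqref{eq:sub} and \eqref{eq:avg},
\begin{equation}\label{eq:energy}
\E\KL(\rho^\pm_B|\SB^B)\le C/\tau.
\end{equation}

We next control the marginals. Since $\gamma$ and $\PP^\star$ are couplings, $p=\dd\rho^\pm_\X/\dd\mu_J$ is at most $1/\tau_J$, and so $\operatorname{Var}_\mu(p)\le1/\tau_J$. Let $p_B=\E_\mu[p|x_B]-1$. By \eqref{eq:doeblin} and Ibragimov's covariance inequality for $\phi$-mixing sequences, functions of two intervals at distance $d$ have correlation at most $2(1-\theta)^{d/2}$. Thus, in $L^2(\mu)$,
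\[
\sum_B\|p_B\|^2=\operatorname{Cov}_\mu\Big(p,\sum_Bp_B\Big)\le C\tau_J^{-1/2}\Big(\sum_B\|p_B\|^2\Big)^{1/2},
\]
whence $\sum_B\|p_B\|^2\le C/\tau_J$. The same holds for $\nu$. Bounding $\KL$ by the $\chi^2$-divergence,
\begin{equation}\label{eq:visible}
\E\big[\KL((\rho^\pm_B)_\X|\mu_B)+\KL((\rho^\pm_B)_\Y|\nu_B)\big]\le C/(n\tau).
\end{equation}

Take $n=\lceil C'/\tau\rceil$ with $C'$ large. This is allowed if the constant in \eqref{eq:rec} is large enough. By \eqref{eq:energy}, \eqref{eq:visible} and Markov's inequality, the laws $\rho^\pm_B$ satisfy the hypotheses of Lemma \ref{lem:walls} with probability at least $1/2$. Let $J'$ be the right half of a uniformly chosen cell of $B$. Since $\TV(\gamma_{J'},\PP^\star_{J'})=\tau_J\TV(\rho^+_{J'},\rho^-_{J'})$, periodicity gives
\[
\tau(w)=\tau\,\E\TV(\rho^+_{J'},\rho^-_{J'})\le(1-\beta/2)\tau ,
\]
which is \eqref{eq:rec}.

Put $\varrho=1-\beta/2$, $\ell_0=\lfloor1/\eta\rfloor$ and $\ell_{j+1}=\lfloor C^{-1}\varrho^{2j+2}\ell_j\rfloor$. By induction, $\tau(\ell_j)\le\varrho^j$ as long as $\ell_j\ge w_0$: either $\tau(\ell_j)\le\varrho^{j+1}$ already, or \eqref{eq:rec} applies. Since $\log(\ell_0/\ell_j)\le Cj^2$ in this range, we have $\ell_j\ge\eta^{-1/2}\ge\max(r,w_0)$ up to $j=\lfloor C^{-1}\sqrt{\log(1/\eta)}\rfloor$. Therefore $\tau(r)\le C\exp[-\alpha\sqrt{\log(1/\eta)}]$. By \eqref{eq:shadow}, the left-hand side in (b) is at most $2r\tau(r)+r\delta$.
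\end{proof}

\subsection{Infinite horizon and the square lattice}\label{sec:last}

\begin{proof}[Proof of Corollary \ref{cor:infinite}]
Write $\SB^T=\SB^{[1,T]}$ and $v_T=\cF(\SB^T)$. By \eqref{eq:value} and Lemma \ref{lem:marg}, $|v_{S+T}-v_S-v_T|\le C$, so $v_T/T$ has a limit $v_\infty$. By \eqref{eq:pyth}, the functional to be minimised equals
\[
v_\infty+\liminf_T T^{-1}\KL(\gamma_{[1,T]}|\SB^T).
\]
Extend $\SB^T$ by a constant outside $[1,T]$, and average its $T$ shifts which bring a site of $[1,T]$ to the origin. Any weak limit point $\gamma^\star$ of these averages is a joining. By Proposition \ref{prop:cut}(c) with at most two cuts, the restriction of $\SB^T$ to any subinterval of length $N$ has entropy at most $C$ relative to $\SB^N$. Convexity and lower semicontinuity give $\KL(\gamma^\star_{[1,N]}|\SB^N)\le C$ for all $N$. So $\gamma^\star$ is a minimiser, and Theorem \ref{thm:transport} gives the stated bound.

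If $\gamma$ is another minimiser, Theorem \ref{thm:transport} shows that $T^{-1}\W(\gamma_{[1,T]},\gamma^\star_{[1,T]})\to0$ along a subsequence. By stationarity,
\[
\lfloor T/N\rfloor\,\W(\gamma_{[1,N]},\gamma^\star_{[1,N]})\le\W(\gamma_{[1,T]},\gamma^\star_{[1,T]}),
\]
and hence $\gamma=\gamma^\star$. Finally, the stated bound and Corollary \ref{cor:algo} give, uniformly in $k$,
\[
(kN)^{-1}\W\big(\gamma^\star_{[1,kN]},(\gamma^\star_{[1,N]})^{\otimes k}\big)\le C\omega_1(1/N).
\]
For finite alphabets, the convergence of the left-hand side to $0$ as $N\to\infty$, uniformly in $k$, is called almost block independence. It characterises stationary codings of i.i.d.\ processes \cite{Shields}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:2d}]
Let $\X=\{-1,1\}\times[0,1]$, with the metric $(\mathbf 1_{s\ne s'}+|u-u'|)/2$, and let $\Y=\{-1,1\}$, with the discrete metric. On a square $V\subset\mathbb Z^2$, write $x_i=(s_i,u_i)$ and $\sigma_i=s_iy_i$, and take
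\[
c=-J\sum_{i\sim j}\sigma_i\sigma_j-\sum_iu_i\sigma_i .
\]
Let $\nu$ be uniform. Under $\mu^h$, let $s$ be uniform and $u_i=h$ for all $i$. Then $\W(\mu^h,\mu^0)=h|V|/2$.

By symmetry, $\PP^0$ already has marginals $\mu^h$ and $\nu$, so it equals the bridge and every iterate. Under it, $\sigma$ is the Ising model with coupling $J$, field $h$ and free boundary conditions. Its mean magnetisation per site is $0$ when $h=0$. If $J$ is large and $h>0$, its limit as $V$ grows is at least the spontaneous magnetisation $m^*(J)>0$ \cite[Chapter 3]{FV}. Since $\sum_i\sigma_i$ is 4-Lipschitz, the two bridges are asymptotically at distance at least $m^*(J)/4$ per site, however small $h$ is.
\end{proof}

\end{document}
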